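\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\rt{\varnothing}
\def\eps{\varepsilon}

\title{Trapping of randomly perturbed motion by a repelling periodic orbit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under nondegenerate white noise of intensity $\sigma$, the number of revolutions that a
trajectory makes near a periodic orbit is asymptotically geometric. For a stable limit
cycle, the parameter $p$ of this distribution is exponentially small in $\sigma^{-2}$.
We determine how small $p$ can be when the orbit is repelling.

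Large deviation theory gives $\log(1/p)=o(\sigma^{-2})$, and we show that this bound is
optimal, already for additive isotropic noise. For every $\alpha<2$, we construct a
polynomial vector field, in a dimension depending on $\alpha$, with a repelling orbit such that
$p\le\exp\{-\sigma^{-\alpha}\}$ for all small $\sigma$. For every function
$\beta(\sigma)\to0$, we construct a $C^2$ field in $\R^5$ with a repelling orbit such that
$p\le\exp\{-\beta(\sigma)\sigma^{-2}\}$. Explicit polynomial fields in $\R^3$ achieve every
exponent $\alpha<2/3$, whereas in the plane $p\ge c\sigma^2$ for every repelling orbit.
The vector fields in our examples do not depend on $\sigma$, and their orbits are nonhyperbolic.
\end{abstract}

\section{Introduction}
The time that a noisy system spends near an invariant set is commonly used to judge
the stability of that set. An attractor holds a trajectory until a rare fluctuation
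removes it, while a repeller is expected to release it quickly. In this paper we ask
how reliable this distinction is for periodic orbits in the limit of vanishing noise.

For attractors, the Freidlin--Wentzell theory gives exit times that grow exponentially in
$\sigma^{-2}$, where $\sigma$ is the noise intensity \cite{FW}. The known time scales for
unstable sets are much shorter. Near hyperbolic unstable points and cycles, the escape rate
has a positive limit \cite{Kif}. The exit from a hyperbolic source takes a time of order
$\log(1/\sigma)$, and even the tails on this scale are known precisely \cite{BC}. For
degenerate unstable equilibria, power laws were obtained by Devinatz, Ellis, and Friedman
\cite{DEF} and, in sharp form in one dimension, by Giacomin and Merle \cite{GM}. For an
arbitrary repeller, large deviation theory bounds the exit time only by
$\exp\{o(\sigma^{-2})\}$. We know of no earlier example of a repelling point or cycle
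whose exit time exceeds all powers of $1/\sigma$.

Hitczenko and Medvedev \cite{HM} approached the stability of periodic motion through the
Poincare map (PM) of the perturbed system. They assumed that the nontrivial Floquet
multipliers lie inside the unit circle and studied the number of iterations before the
exit from a neighborhood of the fixed point. According to their Theorem~2.6, for the
linearized PM this number is asymptotically geometric with parameter
$p\le C\sigma\exp\{-c\sigma^{-2}\}$. They proposed to read the smallness of $p$ as a
measure of stability. Berglund and Landon \cite{BL} related the geometric law to the
principal eigenvalue of a Markov kernel, and Baudel and Berglund \cite{BB} obtained
exponential estimates for the full PM of systems with linearly stable orbits.

We investigate how far the stability hypothesis can be relaxed by replacing it with its
opposite: the orbit is asymptotically stable in reversed time. The geometric law persists,
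and the bound $p\le\exp\{-c\sigma^{-2}\}$ fails. Our main results show that every bound with
an exponent of smaller order can still hold. For $C^2$ vector fields, the class considered in
\cite{HM}, $\log(1/p)$ can exceed any prescribed function of order $o(\sigma^{-2})$ in
dimension five. For polynomial fields in sufficiently high dimension, it can exceed
$\sigma^{-\alpha}$ for any given $\alpha<2$. Stretched exponential trapping first occurs in
dimension three.

The constructions draw on several known ideas. Additive noise can prevent the escape of
solutions to infinity \cite{Sch,HeM}. Those results concern noise of fixed intensity, but
they also exploit deterministic escape routes that noise disrupts. Our polynomial
system uses a clock with two alternating phases, a device from the simulation of
computations by differential equations \cite{Bra,GCB}. The $C^2$ example is built on a
version of Whitney's function that is not constant on an arc of critical points \cite{Wh}.
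Mather used such functions to construct Aubry sets with nontrivial quotient
\cite{Mat} (see also \cite{FFR}).

Section~\ref{results} describes the setting and states the theorems. In Section~\ref{exit},
we relate $p$ to the exit time of the diffusion and prove the lower bounds.
Sections~\ref{poly} and~\ref{smooth} contain the two main constructions, and
Section~\ref{example} treats the example in $\R^3$. These three sections can be read
independently. Section~\ref{discuss} lists the questions that remain open.

\section{Assumptions and results}\label{results}

\subsection{The model}
We consider the Ito equation
\be\label{sde}
dx_t=f(x_t)\,dt+\sigma P(x_t)\,dW_t,\qquad x_t\in\R^{d+1},
\ee
where $f\in C^2$, the square matrix $P\in C^1$ is everywhere invertible, and $W$ is a standard
Wiener process. The equation $\dot x=f(x)$ is assumed to have a solution $u(t)$ of least
period $1$, with orbit $\mathcal O$.

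\begin{df}
The orbit $\mathcal O$ is \emph{repelling} if it is asymptotically orbitally stable for
$\dot x=-f(x)$. Repelling equilibria are defined in the same way.
\end{df}

Near $\mathcal O$ we use the moving coordinates $x=u(\theta)+Z(\theta)\rho$,
$\rho\in\R^d$, where the columns of $Z(\theta)$ form an orthonormal frame normal to the orbit
\cite[Theorem VI.1.1]{Hale}. Throughout, $\mathcal O$ is repelling, and
$\mathcal N=\{|\rho|<h_0\}$ is a sufficiently thin tube. In particular,
$|f\cdot\nabla\theta-1|<1/4$ on $\overline{\mathcal N}$, and $\overline{\mathcal N}$ lies in
the basin of $\mathcal O$ for the reversed flow. Only the values of $f$ and $P$ near
$\overline{\mathcal N}$ matter, so they can be modified elsewhere to meet the global
bounds assumed in \cite{HM}.

The letters $c$ and $C$ denote positive constants independent of $\sigma$.

\subsection{The Poincare map}
Let $T$ be the exit time of $x_t$ from $\mathcal N$. Up to this time we lift $\theta_t$ to $\R$.
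Let $t_n$ be the first time at which $\theta_t=n$, with $t_n=\infty$ if this does not
happen before $T$. For $\theta_0=0$, the iterates of the PM are the points $\rho_{t_n}$.
Fix a compact neighborhood $D\subset\{|\rho|<h_0\}$ of the origin and set
$$
\tau=\min\{n\ge1:\ t_n=\infty\ \text{ or }\ \rho_{t_n}\notin D\}.
$$
We write $\P_\rho$ for the law of the solution starting at $u(0)+Z(0)\rho$. Thus $\P_0$
corresponds to a start on $\mathcal O$.

The next lemma says that $\tau$ is asymptotically geometric in the sense of \cite{HM}.
It is essentially known \cite{BL,BB} and does not depend on the stability type of $\mathcal O$.

\begin{lem}\label{geom}
For each $\sigma>0$ there is $p=p(\sigma)\in(0,1)$ such that, for all $\rho\in D$,
$$
\lim_{n\to\infty}\frac{\P_\rho(\tau=n)}{\P_\rho(\tau\ge n)}=p.
$$
\end{lem}

\subsection{Trapping by a repelling orbit}
We begin with the restrictions on $p$. The first is a standard consequence of \cite{FW}.

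\begin{thm}\label{lower}
For every repelling orbit, $\sigma^2\log p\to0$ as $\sigma\to0$. If $d=1$, then
$p\ge c\sigma^2$ for all small $\sigma$.
\end{thm}

The following two theorems are our main results. In them, and in Theorem~\ref{three},
$P$ is the identity matrix, $f$ does not depend on $\sigma$, and $D$ is arbitrary.
The bounds hold for all $\sigma<\sigma_0(f,D)$.

\begin{thm}\label{main}
For every $\alpha<2$ there are a number $d$ and a polynomial vector field on $\R^{d+1}$
with a repelling periodic orbit for which
$$
p\le\exp\{-\sigma^{-\alpha}\}.
$$
\end{thm}

\begin{thm}\label{sharp}
Let $k\ge2$ and $d\ge k+2$, and let $\beta(\sigma)>0$ tend to zero as $\sigma\to0$. There is a
$C^k$ vector field on $\R^{d+1}$ with a repelling periodic orbit for which
$$
p\le\exp\{-\beta(\sigma)\sigma^{-2}\}\qquad\text{and}\qquad
\lim_{\sigma\to0}\P_0\bigl(\tau>\exp\{\beta(\sigma)\sigma^{-2}\}\bigr)=1.
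$$
\end{thm}

Our polynomial examples have the following form. Let
$$
R^2=x_1^2+x_2^2,\qquad z=\bigl((R^2-1)/2,\,x_3,\dots,x_{d+1}\bigr)\in\R^d.
$$
Given a polynomial field $F=F(z)$ on $\R^d$ with $F(0)=0$, put
\be\label{susp}
f=2\pi(-x_2,x_1,0,\dots,0)+(x_1F_1,\;x_2F_1,\;R^2F_2,\dots,R^2F_d).
\ee
The unit circle $\mathcal O=\{z=0\}$ is a periodic orbit, $\dot\theta=1$, and
$\dot z=R^2F(z)$. Hence $\mathcal O$ is repelling whenever the origin is repelling for $F$.
When $P$ is the identity, $z_t$ is a diffusion with generator
\be\label{gen}
\mathcal L=R^2F\cdot\nabla+\frac{\sigma^2}{2}\bigl(\Delta+2z_1\partial_1^2+2\partial_1\bigr),
\qquad R^2=1+2z_1.
\ee

\begin{thm}\label{three}
Let $d=2$, let $m\ge2$ be even, and let $f$ be given by \eqref{susp} with
\be\label{F3}
F=\bigl(z_2^2+|z|^{2m}z_1^2\bigr)(-z_2,z_1)
+\bigl(m^{-1}|z|^mz_1z_2+|z|^{2m+4}\bigr)(z_1,z_2).
\ee
Then $\mathcal O$ is repelling and, with $\alpha=2m/(3m+4)$,
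$$
p\le\exp\{-c\sigma^{-\alpha}\}\qquad\text{and}\qquad
\lim_{\sigma\to0}\P_0\bigl(\tau>\exp\{c\sigma^{-\alpha}\}\bigr)=1.
$$
\end{thm}

\begin{rem}
In all three constructions, the Floquet multipliers equal $1$. The examples therefore lie
on the boundary of the class treated in \cite{HM}. Without noise, every trajectory starting in
$\mathcal N\setminus\mathcal O$ leaves $\mathcal N$, so the tube contains no other invariant set
that could account for the trapping.
\end{rem}

\section{The first exit time}\label{exit}

\begin{proof}[Proof of Lemma~\ref{geom}]
For a Borel set $E\subset D$, let $\mathcal K(\rho,E)=\P_\rho(t_1<\infty,\ \rho_{t_1}\in E)$.
As a function of the starting point in the lifted half-tube $\{\theta<1,\ |\rho|<h_0\}$, this
probability is nonnegative and harmonic for \eqref{sde}. By the Harnack inequality,
$$
C_\sigma^{-1}\mathcal K(0,\cdot)\le\mathcal K(\rho,\cdot)\le C_\sigma\mathcal K(0,\cdot),
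\qquad\rho\in D.
$$
By the support theorem, the continuous function $\mathcal K(\cdot,D)$ takes values in $(0,1)$.
For a kernel bounded above and below by multiples of one nonzero measure, Birkhoff's
theorem \cite{Bir} provides $\lambda>0$ and a function $\varphi$, bounded between positive
constants, such that $\mathcal K\varphi=\lambda\varphi$ and
$\lambda^{-n}\mathcal K^n1\to\varphi$ uniformly. Here $\lambda\le\sup_D\mathcal K1<1$.
Since $\P_\rho(\tau>n)=\mathcal K^n1(\rho)$, the lemma holds with $p=1-\lambda$. We also obtain
\be\label{tail}
(1-p)^n\le\sup_{\rho\in D}\P_\rho(\tau>n)\le C'_\sigma(1-p)^n.
\ee
\end{proof}

Choose $h>0$ with $\{|\rho|\le h\}\subset D$, and let $T_h$ be the exit time of $x_t$ from the
tube $\{|\rho|<h\}$.

\begin{lem}\label{compare}
The following statements hold for small $\sigma$.
\begin{description}
\item[A)] Suppose that $\P_x(T_h>t)\ge c_\sigma e^{-\gamma t}$ for all $t$, for some starting
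point $x$, some $c_\sigma>0$, and some $\gamma\le1$. Then $p\le2\gamma$.
\item[B)] $\P_0(\tau>n)\ge\P_0(T_h>2n)-\exp\{-cn\sigma^{-2}\}$ for $n\ge4$.
\item[C)] $p\ge c/(1+\sup_x\E_xT)$.
\end{description}
\end{lem}

\begin{proof}
Before time $T$, the drift of $\theta_t$ lies in $[3/4,5/4]$, and its quadratic variation grows at a rate
at most $C\sigma^2$. For $\theta_0\in(-1,0]$ and $n\ge4$, the exponential martingale inequality gives
$$
\P_x(T_h>2n,\ \theta_{2n}<n)\le\exp\{-cn\sigma^{-2}\}.
$$
On the event $\{T_h>2n,\ \theta_{2n}\ge n\}$, the PM started at time $t_0$ stays in $D$ for $n$ steps.
This proves B. Together with \eqref{tail}, it also gives $1-p\ge e^{-2\gamma}$ as $n\to\infty$, which
proves A.

Put $Q=1+\sup_x\E_xT$. Then $\E_\rho\sup_{t\le T}\theta_t\le CQ$, so that
$\P_\rho(\tau>n)\le1/2$ for $n=\lceil2CQ\rceil$. By \eqref{tail}, $1-np\le(1-p)^n\le1/2$, and C follows.
\end{proof}

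\begin{proof}[Proof of Theorem~\ref{lower}]
Let $\Phi_t$ be the flow of $f$, and fix a small $\delta>0$. For each $x\in\mathcal N$ there is a vector
$w$, $|w|\le2\delta$, such that the path $\Phi_t(x)+tw$, $0\le t\le1$, ends at distance at least
$\delta$ from $\mathcal O$. The action of this path is at most $C\delta^2$. Continue it along the flow.
The reversed flow attracts a neighborhood of $\overline{\mathcal N}$ to $\mathcal O$ uniformly, so the
path leaves this neighborhood by a time $t_\delta$ independent of $x$. The large deviation lower bound
is uniform in the starting point and over paths of bounded action \cite[Chapter 5]{FW}. It gives
$$
\inf_x\P_x(T\le t_\delta)\ge\exp\{-2C\delta^2\sigma^{-2}\}
$$
for small $\sigma$. Hence $\E_xT\le t_\delta\exp\{2C\delta^2\sigma^{-2}\}$. Since $\delta$ is
arbitrary, Lemma~\ref{compare}C proves the first assertion.

Now let $d=1$. The deterministic PM $\Pi$ is a $C^2$ map with $\Pi'>0$ and
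$\rho(\Pi(\rho)-\rho)\ge0$. For a point $x$ with $0\le\theta\le1$, let $\rho_-(x)$ be the point at
which its backward orbit meets $\{\theta=0\}$. Take a smooth nondecreasing function $\chi$ that equals $0$ near
$0$ and $1$ near $1$, and set
$$
H=(1-\chi(\theta))\rho_-+\chi(\theta)\Pi(\rho_-).
$$
This defines a single-valued $C^2$ function on $\overline{\mathcal N}$ with $\nabla H\ne0$. Moreover,
$f\cdot\nabla H=\chi'(\theta)\,\dot\theta\,(\Pi(\rho_-)-\rho_-)$, so that $H\,f\cdot\nabla H\ge0$.
The generator of \eqref{sde}, applied to $\cosh(bH)$, is therefore at least
$\sigma^2(cb^2-Cb)\cosh(bH)$. For a large constant $b$ this exceeds $\sigma^2$. Dynkin's formula gives
$\E_xT\le C\sigma^{-2}$, and Lemma~\ref{compare}C applies.
\end{proof}

\section{The polynomial construction}\label{poly}

In this section, we prove Theorem~\ref{main}. The system works like a train of reduction gears. The
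slowest gear controls the distance to the orbit, and the gears do not slip under small perturbations.
The direction of rotation is set by a separate variable whose restoring force is very weak. Noise that is
far too small to disturb the gears randomizes this variable and reverses the motion.

\subsection{The vector field}
Fix an integer $K\ge17$ with $2(K-16)/(K+3)>\alpha$, and let $J=2K$. Consider the binary tree of words
$a$ in the letters $1,2$ of length at most $J$. The \emph{height} of $a$ is $J$ minus its length. Words of
height $0$ are \emph{leaves}. All other words, including the empty word $\rt$, are \emph{inner}.

The state consists of a large number $M=1/\mu$ and a vector $y\in\R^{d-1}$. The components of $y$ are a
real number $y_a$ for each $a\ne\rt$, a complex number $q_a$ for each inner $a$, and two complex numbers
$\zeta=\zeta_1+i\zeta_2$ and $\xi=\xi_1+i\xi_2$. Put $X_\rt=M$ and $X_a=My_a$, and for inner $a$ put
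$w_a=y_{a1}+iy_{a2}$. Define real polynomials in $y$ by
\begin{gather*}
v_\rt=4\xi_1^2\xi_2^2\operatorname{Re}w_\rt-\eta,\qquad
v_{a1}+iv_{a2}=(1-|w_a|^2+iv_a)\,w_a,\\
\Xi=(1-|\zeta|^2)^2+(1-|\xi|^2)^2+\sum_{a\text{ inner}}\bigl[(1-|w_a|^2)^2+(1-|q_a|^2)^2\bigr].
\end{gather*}
The constant $\eta\in(0,1]$ depends only on $J$ and is specified after \eqref{hdrift}. Choose
$\Lambda$ so large that $\Lambda\Xi\ge1+|\zeta|^2|w_\rt||q_\rt|$ whenever $\Xi\ge1/16$.
With a prime denoting $d/ds$, the equations are
\begin{align}
\zeta'&=\bigl[1-|\zeta|^2+i(\zeta_1^2\zeta_2^2+\mu^4)\bigr]\zeta,\label{clock}\\
\xi'&=\bigl[1-|\xi|^2-i\mu^K\xi_1\xi_2\bigr]\xi,\label{switch}\\
q_a'&=iX_a(\zeta_1^2)'\,q_a+\mu^2\zeta_2^2(1-q_a),&&a\text{ inner},\label{filter}\\
X_a'&=\mu^3\bigl[\zeta_1^2\operatorname{Im}(w_a\bar q_a)-\mathbf 1_{a=\rt}\,\Lambda\Xi\bigr],
&&a\text{ inner},\label{lock}\\
X_a'&=\mu^3v_a,&&a\text{ a leaf}.\label{leaf}
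\end{align}
In \eqref{filter}, $(\zeta_1^2)'$ stands for the polynomial obtained from \eqref{clock}.

Informally, the clock $\zeta$ dwells alternately near the two coordinate axes. Near one axis $q_a$ is reset
to $1$, and near the other it is close to $e^{iX_a}$. Equation \eqref{lock} then ties $X_a$ to $\arg w_a$.
As a result, each level of the tree moves $M$ times more slowly than the level below it.

The system has the form $(\log M)'=g(\mu,y)$, $y'=G(\mu,y)$, where $g$ and $\mu G$ are polynomials.
Choose an integer $m=m(J)$ such that $2m-2$ exceeds their degrees in $y$. On the half-spaces $\pm z_1>0$ of
$\R^d$, use the coordinates $\mu=|z|^{2m}$ and $y=(z_2,\dots,z_d)/z_1$. Define
\be\label{Fpoly}
F=\Theta\Bigl[z_1(0,G)-\Bigl(\frac{g}{2m}+\frac{z_1^2\,y\cdot G}{|z|^2}\Bigr)z\Bigr]+\mu^9z,
\qquad\Theta=\mu|z|^2z_1^{2m-2}=\frac{\mu^2}{(1+|y|^2)^{m-1}}.
\ee
This is a polynomial field, and $F=\mu^9z$ on the hyperplane $z_1=0$. Off the hyperplane, in the time
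$ds=\Theta\,dt$, the equation $\dot z=F(z)$ becomes
\be\label{true}
y'=G,\qquad(\log M)'=g-2m\mu^7(1+|y|^2)^{m-1}.
\ee
We define $f$ by \eqref{susp}. In the rest of this section, constants may depend on $J$.

We will use the sets
\begin{gather*}
\mathcal F=\{y:\ |1-|\zeta|^2|\le\tfrac12,\ \ |1-|\xi|^2|\le\tfrac12,\ \ \max_a|q_a|\le2\},\\
\mathcal G=\{y\in\mathcal F:\ \vartheta(y)\le\tfrac12\},\qquad\text{where }\
\vartheta(y)=\max_a|1-|w_a|^2|.
\end{gather*}
Let $M_0=1/\mu_0$ be large. A \emph{pseudo-orbit} is an absolutely continuous curve $(\log M,y)$
with $y\in\mathcal G$ and $M_0/2\le M\le2M_0$, whose derivative differs from $(g,G)$ by at most $\mu_0^6$.
Arguments and logarithms are taken continuous along the curve. The next lemma expresses the fact that the
gears do not slip.

\begin{lem}\label{gears}
There is $\kappa\in(0,1/200]$ such that, for large $M_0$, every pseudo-orbit has the following
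properties. Here $I$ is any time interval, and $\Delta$ denotes the increment over $I$.
\begin{description}
\item[A)] For each inner word $a$ of height $j$,
\be\label{count}
\Delta\log(Mw_a)=\int_I\mu^{j+3}(1-|w_a|^2+iv_a)\,ds+O\bigl(\mu_0+\mu_0^{j+4}|I|\bigr).
\ee
\item[B)] $\Delta M\le\Delta\arg w_\rt+C$. If $\Xi\le2\kappa$ along the curve, then
$|\Delta M-\Delta\arg w_\rt|\le C$.
\item[C)] If initially $\zeta=i$, $\xi=1$, and all $q_a=1$, then $|\zeta|$, $|\xi|$, and $|q_a|$ equal
$1+O(\mu_0)$ at all times.
\end{description}
\end{lem}

We postpone the proof of the lemma to \S\ref{gearproof} and first derive the theorem from it.

\subsection{The origin is repelling}
Let $\mathcal B$ be the union of $\{\Xi\ge1/16\}$ and the hyperplane $z_1=0$. It is closed in
$\R^d\setminus\{0\}$. By the choice of $\Lambda$, we have $M'\le-\mu^3$ where $\Xi\ge1/16$. Hence
$z\cdot F>0$ on $\mathcal B\setminus\{0\}$. The set $\mathcal F$ is forward invariant by
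\eqref{clock}--\eqref{filter}, and its complement lies in $\mathcal B$.

By \eqref{true}, an orbit segment in $\mathcal G$ with $M_0\le M\le2M_0$ is a pseudo-orbit. Along it,
$(\sin^2\arg\xi)'=-2\mu^K\xi_1^2\xi_2^2/|\xi|^2$, so that $\int\mu^K\xi_1^2\xi_2^2\,ds\le1$.
Lemma~\ref{gears}B and the imaginary part of \eqref{count} for $a=\rt$ now give
\be\label{out}
\Delta M\le C-c\mu_0^{J+3}|I|.
\ee

We claim that there is $b\in(0,1)$ with the following property for all large $M_0$: every orbit segment
in the shell $M_0\le M\le(1+b)M_0$ has finite duration, and $M$ increases along it by at most $C$.

Until it enters $\mathcal F$, the segment lies in $\mathcal B$, where $M$ decreases at a rate bounded away
from zero on the shell. In $\mathcal F\cap\{1/4\le\vartheta\le1/2\}$ we have $|w_a'|\le C\mu_0^4$ and
$M'\le-\mu^3$. A passage between the levels $\vartheta=1/4$ and $\vartheta=1/2$ therefore takes $s$-time at least
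$c\mu_0^{-4}$ and lowers $M$ by at least $cM_0$. For small $b$, this cannot happen inside the shell. Thus the rest
of the segment lies entirely in $\mathcal B$ or entirely in $\mathcal G$. In the latter case \eqref{out}
applies, and the claim follows.

By the claim, $M$ never increases by more than a constant along an orbit segment near the origin.
This gives Lyapunov stability in reversed time. Furthermore, a nonzero forward orbit that remained near the origin
would satisfy $\limsup M\le\liminf M+C<\infty$. It would eventually stay in one shell, contrary to the claim.
So $\{0\}$ is the only nonempty compact invariant set near the origin, and all nearby backward orbits converge to it.

\subsection{The effect of noise}
\noindent\emph{Step 1: scaling.} Define $\mu_0$ by $\sigma^2=\mu_0^{K+2+1/m}$, and put $\nu=\mu_0^K$. Start
the diffusion at $M=M_0$, $\zeta=i$, $\xi=1$, with all $q_a=w_a=1$. Use the time $ds=R^2\Theta\,dt$, and let $S$ be the
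first time at which $\Xi=\kappa$ or $|M-M_0|=M_0^{1/2}$.

Dilations of $z$ act on $Y=(\log M,y)$ by translations. On $\{\Xi\le1/200\}$, the matrix
$|z|\,\partial Y/\partial z$, its inverse, and $|z|^2\partial^2Y/\partial z^2$ are therefore bounded. By
\eqref{gen}, up to time $S$ the process $Y$ satisfies \eqref{true} with the additional terms
$$
O(\nu)\,ds+dN_s,\qquad dN_s=\sqrt\nu\,A_s\,dB_s.
$$
Here $B$ is a Wiener process, and $A_s$ and $A_s^{-1}$ are bounded. None of these bounds depends on $\eta$.
We stop $N$ at time $S$.

\smallskip\noindent\emph{Step 2: the variable $\xi$.} By \eqref{switch}, the angle $\omega=\arg\xi$ has drift
$O(\nu)$, and its diffusion coefficient lies between $c\nu$ and $C\nu$. The function $H=\sin^22\omega$ satisfies
$H_{\omega\omega}=8-16H$ and $|H_\omega|\le4\sqrt H$. By Ito's formula,
\be\label{hdrift}
dH\ge\nu(c_1-C_1H)\,ds+d\widehat N,\qquad d\langle\widehat N\rangle\le C\nu\,ds,
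\ee
where $\widehat N$ is a martingale, and $0<c_1\le C_1$ depend only on $J$. We set $\eta=c_1/(8C_1)$.

Divide the $s$-axis into blocks of length $L=\lceil\nu^{-2}\rceil$. Call a block \emph{bad} if one of the
following happens:
\begin{itemize}
\item $|N_s-N_n|>\mu_0^8$ for some $s$ in a unit interval $[n,n+1]$ of the block, $n\in\mathbb Z$;
\item the block ends by time $S$, and the integral of $H$ over it is less than $4\eta L$.
\end{itemize}
In the second case, \eqref{hdrift} forces the increment of $\widehat N$ over the block to be at most
$1-c_1\nu L/2$. By the exponential martingale inequality, the conditional probability that a block is bad,
given the past, is at most
$$
CL\exp\{-c\mu_0^{16}/\nu\}+\exp\{-c\nu L\}\le\eps:=\exp\{-c'\mu_0^{16-K}\}.
$$

\smallskip\noindent\emph{Step 3: confinement.} We show that $S>nL$ if none of the first $n$ blocks is bad.
Suppose instead that $S\le nL$. Let $\widetilde N$ interpolate $N$ linearly between integer times, and let
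$\widetilde Y=Y-N+\widetilde N$. Then $|\widetilde Y-Y|\le2\mu_0^8$. The Lipschitz constant of $(g,G)$ in the
region considered is $O(M_0)$. Hence $\widetilde Y$ is a pseudo-orbit on $[0,S]$, with $\Xi\le2\kappa$ and
$\mu/\mu_0=1+o(1)$. For the rest of this step, all variables refer to $\widetilde Y$.

The angle $\varphi=\arg w_\rt$ starts at $0$. By \eqref{count},
$$
\Delta\varphi=\mu_0^{J+3}\Bigl(\int_Iv_\rt\,ds+o(1)|I|\Bigr)+O(\mu_0),\qquad
v_\rt=|\xi|^4|w_\rt|\,H\cos\varphi-\eta.
$$
For $\pi/2\le\varphi\le\pi$ we have $v_\rt\le-\eta$, so $\varphi$ cannot rise from $\pi/2$ to $\pi$. On an
interval where $-1/2\le\varphi\le0$, we have $v_\rt\ge H/2-\eta$, and thus
$$
\int_Iv_\rt\,ds\ge2\eta(|I|-2L)-(\eta+o(1))|I|.
$$
Since $\mu_0^{J+3}L=o(1)$, this gives $\Delta\varphi\ge-o(1)$. So $\varphi$ cannot fall from $0$ to $-1/2$.
Therefore $\varphi$ is bounded, and $M=M_0+O(1)$ by Lemma~\ref{gears}B.

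The real part of \eqref{count} now reads
$$
\Delta\log|w_a|=\int_I\mu^{j+3}\bigl(1-|w_a|^2+O(\mu_0)\bigr)ds+O(\mu_0).
$$
It prevents $\bigl|\log|w_a|\bigr|$ from growing from $\mu_0^{1/2}$ to $2\mu_0^{1/2}$. Together with
Lemma~\ref{gears}C, this shows that $\Xi=o(1)$ on $[0,S]$. Both conclusions carry over from
$\widetilde Y$ to $Y$, and they contradict the definition of $S$.

\smallskip\noindent\emph{Step 4: conclusion.} We have shown that $\P(S>nL)\ge(1-\eps)^n$. Before $S$, we have
$|\rho|<h$ and $dt\ge ds$. Lemma~\ref{compare}A gives $p\le C\eps$. Since $\mu_0\le\sigma^{2/(K+3)}$,
$$
p\le C\exp\bigl\{-c'\sigma^{-2(K-16)/(K+3)}\bigr\}\le\exp\{-\sigma^{-\alpha}\}
$$
for small $\sigma$. This proves Theorem~\ref{main}.\qed

\subsection{Proof of Lemma~\ref{gears}}\label{gearproof}
Along a pseudo-orbit, equations \eqref{lock} and \eqref{leaf} hold with error $O(\mu_0^5)$. In particular,
$X_a'=O(\mu_0^3)$ and $w_a'=O(\mu_0^4)$.

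\smallskip\noindent\emph{Step 1: the clock.} We have $(|\zeta|^2)'=2(1-|\zeta|^2)|\zeta|^2+O(\mu_0^6)$, and
likewise for $\xi$. Thus $|\zeta|$ and $|\xi|$ equal $1+O(\mu_0^6)$ after time $O(\log M_0)$, and from the
start in case C. From then on, $\psi=\arg\zeta$ satisfies $\psi'\asymp\sin^22\psi+\mu_0^4$.
A \emph{turn} is a time interval on which $\psi$ increases by $2\pi$. Using $\psi$ as the variable of integration,
we find that over any turn
\be\label{turn}
\int ds\asymp\int\zeta_1^2\,ds\asymp\int\zeta_2^2\,ds\asymp\mu_0^{-2},\qquad
\int\zeta_1^2\zeta_2^2\,ds=O(1).
\ee

\smallskip\noindent\emph{Step 2: the variables $q_a$.} Let $e_a=q_a-\exp\{iX_a\zeta_1^2\}$. By \eqref{filter},
$$
e_a'=\bigl(iX_a(\zeta_1^2)'-\mu^2\zeta_2^2\bigr)e_a
+\mu^2\zeta_2^2\bigl(1-\exp\{iX_a\zeta_1^2\}\bigr)+O(\mu_0^3).
$$
Since $|X_a|\le CM_0$, it follows that
$$
|e_a|'\le-\mu^2\zeta_2^2|e_a|+C\mu_0\zeta_1^2\zeta_2^2+C\mu_0^3.
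$$
By \eqref{turn}, each turn multiplies $|e_a|$ by at most $e^{-c}$ and adds $O(\mu_0)$. Hence
$e_a=O(\mu_0)$ after $O(\log M_0)$ turns. In case C, $e_a=0$ initially, so this bound holds at all times.
This proves C. In general, $X_a$ and $\arg w_a$ change by $o(1)$ during the initial transient.

\smallskip\noindent\emph{Step 3: locking.} After the transient, $q_a=e^{iX_a}+O(\mu_0+M_0\zeta_2^2)$.
The phase difference $\Phi_a=X_a-\arg w_a$ then satisfies
$$
\Phi_a'=-\mu^3\zeta_1^2|w_a|\sin\Phi_a-\mathbf 1_{a=\rt}\,\mu^3\Lambda\Xi
+O\bigl(\mu_0^4+\mu_0^2\zeta_1^2\zeta_2^2\bigr).
$$
Within a turn, $\Phi_a$ varies by $O(\mu_0)$. For $a\ne\rt$, its increment over the turn is
$-\lambda\sin\Phi_a+O(\mu_0^2)$ with $\lambda\asymp\mu_0$, by \eqref{turn}. Consequently, $\Phi_a$ cannot
cross a component of $\{\sin\Phi\ge1/2\}$ upward, nor a component of $\{\sin\Phi\le-1/2\}$ downward. Therefore
\be\label{locked}
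|\Delta X_a-\Delta\arg w_a|\le C.
\ee
For $a=\rt$, the increment contains an additional term between $-C\mu_0\sup\Xi$ and $0$. Upward crossings
remain impossible. So do downward crossings, provided $\Xi\le2\kappa$ with $\kappa$ small. This proves B.

\smallskip\noindent\emph{Step 4: induction on the height.} We prove \eqref{count} together with
\be\label{count2}
\Delta X_a=\int_I\mu^{j+3}v_a\,ds+O\bigl(1+\mu_0^{j+4}|I|\bigr)
\qquad\text{for }a\ne\rt\text{ of height }j.
\ee
For leaves, \eqref{count2} follows from \eqref{leaf}. Let $a$ have height $j\ge1$, and assume \eqref{count2} for
$a1$ and $a2$. On an interval of length at most $\mu_0^{-j-3}$, we then have $Mw_a=V+O(1)$, where
$$
V'=\mu^{j+2}(v_{a1}+iv_{a2})=\mu^{j+3}(1-|w_a|^2+iv_a)\,Mw_a.
$$
Since $|Mw_a|\asymp M_0$, the ratio $Mw_a/V$ equals $1+O(\mu_0)$. Integrating $V'/V$ gives \eqref{count} with
error $O(\mu_0)$ on this interval. Longer intervals are handled by subdivision. Finally, for $a\ne\rt$, the imaginary part of
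\eqref{count} and \eqref{locked} give \eqref{count2}.\qed

\section{The finitely smooth construction}\label{smooth}

In this section, we prove Theorem~\ref{sharp}. The building block is a potential that is higher on the
outer boundary of a shell than on the inner one, although an arbitrarily small perturbation of its
gradient flow carries every trajectory outward. We write $\rho=e^s\omega$ with $\omega\in\mathbb S^{d-1}$.

\begin{lem}\label{stairs}
Let $d\ge k+2$. There is a constant $C$ such that, for every $\eps>0$, one can find a smooth function $U$ and a
smooth vector field $Y$ on $\R^d$ with the following properties.
\begin{description}
\item[A)] $\|U\|_{C^{k+1}}+\|Y\|_{C^k}\le C$ and $|Y|\le\eps$. Moreover, $Y=0$ for $|s|\ge2$.
\item[B)] For $|s|\ge3$, $U$ depends only on $s$. It vanishes for $s\le-4$, is constant for $s\ge4$, and is at least $4$
for $s\ge3$. For $3\le|s|<4$, we have $\partial_sU<0$.
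\item[C)] No complete orbit of $-\nabla U+Y$ is contained in $\{|s|\le3\}$.
\end{description}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{sharp}]
\emph{Step 1: the field.} Let $(U_n,Y_n)$ be given by the lemma for numbers $\eps_n$ to be chosen in Step 3.
Put $a_n=e^{-7n(k+2)}$ and
$$
U(\rho)=\sum_{n\ge1}a_nU_n(e^{7n}\rho),\qquad Y(\rho)=\sum_{n\ge1}a_ne^{7n}Y_n(e^{7n}\rho),
\qquad F=-\nabla U+Y.
$$
For $j\le k$, the derivatives of $F$ of order $j$ are $O(|\rho|^{k+1-j})$, so $F\in C^k$. In the shell
$|s+7n|\le3$, the field $F$ is a rescaled copy of $-\nabla U_n+Y_n$ and has no complete orbit. Between
consecutive shells, it points radially outward. Hence the origin is repelling.

Let $\mathcal O$ be the unit circle in the $(x_1,x_2)$-plane, so that $\rho=(R-1,x_3,\dots,x_{d+1})$. Define $f$
near $\mathcal O$ by $\dot\theta=1$ and $\dot\rho=F(\rho)$. Then
$$
d\rho_t=\Bigl(F(\rho_t)+\frac{\sigma^2e_1}{2R}\Bigr)dt+\sigma\,dB_t,\qquad R=1+\rho_1,
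$$
where $e_1$ is the first basis vector and $B$ is a Wiener process in $\R^d$.

\smallskip\noindent\emph{Step 2: the gradient system.} Let $\P^*$ be the law of this diffusion with $Y$
removed. It is reversible for the measure $\pi=Re^{-2U/\sigma^2}d\rho$, with Dirichlet form
$\mathcal E(\psi)=\frac{\sigma^2}{2}\int|\nabla\psi|^2d\pi$. Let $T^{(n)}$ be the exit time from the ball of radius
$r_n=e^{3-7n}$. All choices and estimates in this step are uniform in the sequence $(\eps_j)$.

We have $U(0)=0$, $|\nabla U|\le C$, and $U\ge4a_n$ on $\{|\rho|=r_n\}$. Choose a cutoff function $0\le\psi\le1$,
supported in $\{|\rho|<r_n\}$, such that $U\ge3a_n$ on the support of $\nabla\psi$. We can arrange that $\psi=1$
on a ball $E$ about the origin on which $U\le a_n$. By the Rayleigh principle, the principal Dirichlet eigenvalue
of $\{|\rho|<r_n\}$ is at most $C_ne^{-4a_n/\sigma^2}$. The principal eigenfunction is positive and bounded, so for
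small $\sigma$ and all $t$,
\be\label{grad1}
\P_0^*(T^{(n)}>t)\ge c_*\exp\{-te^{-a_n/\sigma^2}\},
\ee
with some $c_*>0$ independent of $t$. (No uniformity of $c_*$ is needed.)

Let $Q_t$ be the semigroup killed at $T^{(n)}$. By the spectral theorem,
$\|\psi-Q_t\psi\|^2_{L^2(\pi)}\le t\,\mathcal E(\psi)$. On $E$, we have
$\P_\rho^*(T^{(n)}\le t)\le(\psi-Q_t\psi)(\rho)$. Hence
$$
\int_E\P_\rho^*(T^{(n)}\le t)^2\,d\rho\le C_n\,t\,e^{-4a_n/\sigma^2}.
$$
By Girsanov's theorem, the path started at $0$ and run up to time $\sigma^4\wedge T^{(n)}$ is within $C\sigma$, in total
variation, of the path $\sigma B$ stopped in the same way. The density of $\sigma B_{\sigma^4}$ is at most $\sigma^{-3d}$. The Markov
property and the Cauchy--Schwarz inequality give
$$
\P_0^*(T^{(n)}\le t)\le o(1)+C_n\sigma^{-3d}\,t^{1/2}e^{-2a_n/\sigma^2}.
$$
Thus, for small $\sigma$,
\be\label{grad2}
\P_0^*\bigl(T^{(n)}\le e^{a_n/\sigma^2}\bigr)\le1/n.
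\ee

\smallskip\noindent\emph{Step 3: the perturbation.} Choose $\sigma_n\downarrow0$, independently of $(\eps_j)$,
so that for $\sigma\le\sigma_n$ we have \eqref{grad1}, \eqref{grad2}, $\beta(\sigma)\le a_n/2$, and
$e^{a_n/(2\sigma^2)}\ge6n$. Then choose $(\eps_j)$ so that, for every $n$,
$$
\sup_{|\rho|\le r_n}|Y|^2\le\sigma_{n+1}^2\exp\{-2a_n\sigma_{n+1}^{-2}\}.
$$
This is possible because the $n$th condition involves only the $\eps_j$ with $j\ge n$.

Let $\sigma_{n+1}<\sigma\le\sigma_n$. Up to time $t\wedge T^{(n)}$, the density $d\P_0^*/d\P_0$ has second moment at
most $\exp\{te^{-2a_n/\sigma^2}\}$. By the Cauchy--Schwarz inequality and \eqref{grad1},
$$
\P_0(T^{(n)}>t)\ge c_*^2\exp\{-3te^{-a_n/\sigma^2}\}.
$$
For small $\sigma$ we have $r_n<h$, and Lemma~\ref{compare}A gives
$p\le6e^{-a_n/\sigma^2}\le e^{-\beta(\sigma)/\sigma^2}$.

For $t=e^{a_n/\sigma^2}$, the bound on the second moment tends to $1$ as $n\to\infty$. The two stopped laws
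therefore merge in total variation. The remaining assertion follows from \eqref{grad2} and Lemma~\ref{compare}B,
applied to $\lceil e^{a_n/(2\sigma^2)}\rceil$ iterations.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{stairs}]
We use the disc theorem \cite[Chapter 8, \S3]{Hir}: two equally oriented smooth embeddings of a closed $d$-ball
into a connected open subset of $\R^d$ differ by a compactly supported diffeomorphism of that subset. For
$d\ge2$, repeated application extends this to finite families of disjoint balls.

\smallskip\noindent\emph{Step 1: subdivision of a ramp.} Let $B$ be the closed unit ball in
$\R\times\R^{d-1}$, with coordinates $(s,y)$. Fix a smooth odd function $\phi$ with $\phi'>0$ on $(-1/2,1/2)$ and
$\phi=20$ on $[1/2,\infty)$. Put $w_0=|y|^2+\phi(s)$.

For a large integer $N$, define $s_1,\dots,s_N$ by $\phi(s_i)=-20+40(i-\frac12)/N$. Take $\ell>0$ so small that the
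intervals $[s_i-\ell,s_i+\ell]$ are disjoint and lie in $(-1/2,1/2)$. The function
$$
\phi_1(s)=N^{-1}\sum_i\phi\bigl((s-s_i)/\ell\bigr)
$$
is nondecreasing. It agrees with $\phi$ at each $s_i$ and for $|s|\ge1/2$, so $|\phi_1-\phi|\le40/N$.
Let $\chi_0$ be a smooth cutoff equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. Set
$$
w_1=w_0+\chi_0(|y|)\,(\phi_1-\phi)(s),\qquad A_i(s,y)=(s_i+\ell s,\;N^{-1/2}y).
$$
For large $N$, we have $y\cdot\nabla_yw_1\ge|y|^2$, and $w_1\circ A_i=\phi(s_i)+w_0/N$ on $B$. Define recursively
$$
w_{J+1}=\phi(s_i)+N^{-1}w_J\circ A_i^{-1}\ \text{ on }A_iB,\qquad w_{J+1}=w_1\ \text{ elsewhere}.
$$
We call the $N^J$ sets $A_{i_1}\cdots A_{i_J}B$ \emph{cells}. By induction, $w_J$ is smooth, equals $w_0$ near
$\partial B$, and satisfies $y\cdot\nabla_yw_J\ge|y|^2$. In the thin cylinder $|y|\le N^{-J/2}/2$ it has the
form $|y|^2+\phi_J(s)$, and $\phi_J'(s)=0$ at all points of this cylinder outside the cells.

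\smallskip\noindent\emph{Step 2: rearrangement of the cells.} Let $\lambda=N^{-1/(k+1)}$. Since $d>k+1$, for
large $N$ the interior of $B$ contains $N$ disjoint closed balls of radius $\lambda$. We fix such an $N$ and write these balls as
$S_iB$, where the $S_i$ are homotheties of ratio $\lambda$. By the disc theorem, there is a diffeomorphism $H_1$ of $B$,
equal to the identity near $\partial B$, with $H_1\circ A_i=S_i$ on $B$. Let $H_{J+1}=S_i\circ H_J\circ A_i^{-1}$ on
$A_iB$, and $H_{J+1}=H_1$ elsewhere.

The functions $V_J=w_J\circ H_J^{-1}$ satisfy $V_{J+1}=\phi(s_i)+N^{-1}V_J\circ S_i^{-1}$ on $S_iB$, and
$V_{J+1}=V_1$ elsewhere. Because $N^{-1}\lambda^{-j}\le1$ for $j\le k+1$, they are bounded in $C^{k+1}$ uniformly in $J$.

\smallskip\noindent\emph{Step 3: the potential.} On $\R\times\mathbb S^{d-1}$, let
$w=g(s)+2\chi(s)\omega_1$, with smooth functions $g$ and $\chi$ chosen as follows. The function $g$ is odd, equals
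$\phi$ on $[0,3/2]$, and is constant on $[4,\infty)$. It satisfies $-6\le g'<0$ on $(3/2,4)$ and $g'\le-5$ on $[2,3]$.
In particular, $g(4)\ge5$. The function $\chi$ is even, equals $1$ on $[0,2]$, is positive on $[0,3)$, vanishes on
$[3,\infty)$, and has $|\chi'|\le2$. Then $\partial_sw<0$ for $3/2<|s|<4$.

On the hemisphere $\omega_1<0$, choose coordinates $y$ with $2\omega_1=|y|^2-2$. This identifies $B$ with a subset
of $\R\times\mathbb S^{d-1}$ on which $w=w_0-2$. There we replace $w$ by $w_J-2$. By the disc theorem, we can modify the
polar map $(s,\omega)\mapsto e^s\omega$ inside $\{|s|<3/2,\ \omega_1<0\}$, independently of $J$, so that it becomes a
similarity on $B$. We then precompose it with $H_J$, extended by the identity.

We make the same changes in the half $\omega_1>0$, with $(s,\omega,w)$ replaced by $(-s,-\omega,-w)$. Let $\Psi$ be
the resulting diffeomorphism onto $\R^d\setminus\{0\}$, and set $U=g(4)+w\circ\Psi^{-1}$ and $U(0)=0$. Property B holds,
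and $U$ is bounded in $C^{k+1}$ uniformly in $J$ by Step 2. In the region $|s|<4$, all critical points of $w$ lie on the two
axes $\omega_1=\pm1$.

\smallskip\noindent\emph{Step 4: the perturbation.} We work in the coordinates given by $\Psi$, in the half
$\omega_1<0$. Let $\mathcal T=\{|s|<3,\ |y|\le N^{-J/2}/2\}$. Along $-\nabla U$, the quantity $|y|$ strictly decreases at
every point of $\mathcal T$ off the axis. To see this, consider three cases.
\begin{itemize}
\item In a cell, the Euclidean metric pulls back to $b_1ds^2+b_2|dy|^2$ with constants $b_1,b_2>0$. Hence $\dot y=-2y/b_2$.
\item At the other points with $|s|\le3/2$, we have $dw=d|y|^2$, and $w$ decreases.
\item For $3/2\le|s|<3$, the map $\Psi$ is the polar map, and $\chi>0$. Hence $\omega_1$ decreases.
\end{itemize}

In each cell, let $Y=\chi_0(2N^{J/2}|y|)\,b_1^{-1}\phi_J'(s)\,\partial_s$, and let $Y=0$ outside the cells. This field
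cancels $-\nabla U$ on the axis for $|s|\le3/2$. The image of a cell under $\Psi$ is a round ball of radius comparable to $\lambda^J$.
In that ball, $Y$ is a rescaled copy of the fixed field $\chi_0(2|y|)\phi'(s)\partial_s$, with amplitude comparable to
$(N\lambda)^{-J}$. Its derivatives of order $j$ are thus $O((N\lambda^{j+1})^{-J})$. They are bounded for $j\le k$, and
$|Y|\le\eps/2$ for large $J$.

Fix such a $J$. Add to $Y$ a field $b\,\partial_s$ with sufficiently small $C^k$ norm, where $b\ge0$ is supported in
$\mathcal T\cap\{|s|<2\}$ and is positive on the axis for $|s|\le3/2$. Neither addition changes $\dot y$, and now
$\dot s>0$ on the whole axis in $\{|s|\le3\}$. In the other half, we define $-Y$ by the same construction applied to $-U$.
Then A holds.

Finally, suppose that a complete orbit lies in $\{|s|\le3\}$. The field is transversal to the boundary, so the closure of the orbit
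lies in the interior. If the orbit meets $\mathcal T$, it remains there, and its forward limit set lies on the axis.
This is impossible because $\dot s>0$ there. The same argument in reversed time excludes the tube about the other
axis. Outside the two tubes, the field equals $-\nabla U$ and is bounded away from zero. So $U$ would be unbounded
along the orbit, which is again impossible. This proves C.
\end{proof}

\section{An example in three dimensions}\label{example}

We now prove Theorem~\ref{three}. Let $(r,\omega)$ be polar coordinates in the $z$-plane, and put $\delta=r^m$ and
$E=\sin^2\omega+\delta^2\cos^2\omega$. The field \eqref{F3} takes the form
$$
F=r^2\delta\,\bigl(X+mr^2\delta^2\partial_\delta\bigr),\qquad
X=\frac E\delta\,\partial_\omega+\sin\omega\cos\omega\;\delta\partial_\delta.
$$
Trajectories circle the origin and pass through bottlenecks at $\omega=0$ and $\omega=\pi$. They move inward before each
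bottleneck and outward after it, and the two displacements almost cancel. We will see that noise tips this balance inward.

\smallskip\noindent\emph{Step 1: the origin is repelling.} Define $\ell$ and $\phi$ by
$\delta\cos\omega+i\sin\omega=e^{\ell+i\phi}$. Then $|\sin\omega\cos\phi|\le\delta$, and
\be\label{der}
\begin{aligned}
\delta\partial_\omega\ell&=(1-\delta^2)\sin\phi\cos\phi,&\qquad\delta\partial_\delta\ell&=\cos^2\phi,\\
\delta\partial_\omega\phi&=\delta^2/E=\cos^2\phi+\delta^2\sin^2\phi,&\delta\partial_\delta\phi&=-\sin\phi\cos\phi.
\end{aligned}
\ee
Let $V=\delta^{-1}+\ell$, so that $V=r^{-m}+O(\log(1/r))$. From \eqref{der},
$$
XV=\delta\,(\sin\phi\cos\phi\cos^2\omega-\sin\omega\cos\omega),\qquad|XV|\le\delta\le r^2.
$$
Also, $mr^2\delta^2\partial_\delta V=-mr^2(1-\delta\cos^2\phi)$. Since $m\ge2$, the function $V$ strictly decreases along
$F$ for small $r$. As $V\to\infty$ at the origin, the origin is repelling.

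\smallskip\noindent\emph{Step 2: the drift induced by noise.} Let
$\widetilde{\mathcal L}=\mathcal L/(R^2r^2\delta)$, with $\mathcal L$ as in \eqref{gen}, and let
$\nu=\sigma^2r^{-3m-4}$. We work in the region $\nu\le1$. By \eqref{der}, the derivatives of order $j=1,2$ of $V$ and $\phi$
with respect to $z$ are $O((r\delta)^{-j})$. Moreover,
$$
(r\delta)^2\Delta V=\cos^2\phi\cos2\phi+O(\delta)=\tfrac14+\chi'(\phi)+O(\delta),
$$
where $\chi(\phi)=\frac14\sin2\phi+\frac1{16}\sin4\phi$. Hence
$$
\widetilde{\mathcal L}V=\frac\nu2\Bigl(\frac14+\chi'(\phi)\Bigr)+O(r).
$$
Next, $X\phi=1+O(\delta)$. We also have $\chi(\phi)\,X\nu=O(\delta)$, because $\chi=O(|\cos\phi|)$ and
$X\nu=O(|\sin\omega|)$. Therefore $\widetilde{\mathcal L}(\nu\chi(\phi))=\nu\chi'(\phi)+O(r+\nu^2)$. The corrected
function $V_\sigma=V-\nu\chi(\phi)/2$ thus satisfies
\be\label{drift}
\widetilde{\mathcal L}V_\sigma=\nu/8+O(r+\nu^2),\qquad r\delta\,|\nabla V_\sigma|\le C.
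\ee

\smallskip\noindent\emph{Step 3: the exit time.} Fix a small constant $\nu_0>0$, and define $r_\sigma$ by
$\sigma^2r_\sigma^{-3m-4}=\nu_0$. For small $\sigma$, \eqref{drift} gives $\widetilde{\mathcal L}V_\sigma\ge\nu/16$ on the
annulus $r_\sigma\le r\le4r_\sigma$. On this annulus, for a small constant $\kappa>0$,
$$
\widetilde{\mathcal L}e^{-\kappa V_\sigma}\le\kappa\nu\,(C\kappa-1/16)\,e^{-\kappa V_\sigma}\le0.
$$
By optional stopping, a trajectory starting at $r=2r_\sigma$ reaches $4r_\sigma$ before $r_\sigma$ with probability at most
$\eps=\exp\{-cr_\sigma^{-m}\}$.

In the disc $r\le2r_\sigma$, the drift of $z_t$ is $o(r_\sigma)$. A trajectory starting in $r\le r_\sigma$ therefore reaches
$2r_\sigma$ within unit time with probability at most $C\exp\{-cr_\sigma^2\sigma^{-2}\}\le\eps$. The strong Markov
property gives $\P_0(T_h>n)\ge(1-2\eps)^n$. Since $r_\sigma^{-m}\asymp\sigma^{-2m/(3m+4)}$, both assertions of the
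theorem follow from parts A and B of Lemma~\ref{compare}.\qed

\section{Discussion}\label{discuss}

The estimate of Hitczenko and Medvedev \cite{HM} connects the stability of a limit cycle with the smallness of a geometric
parameter. Our results show precisely how strong such an estimate must be to carry information about stability. A bound
$p\le\exp\{-c\sigma^{-2}\}$ rules out a repelling orbit. For $C^2$ systems in dimension five or more, no bound with an
exponent of smaller order does so. For polynomial systems of unrestricted dimension, the power $2$ cannot be
replaced by any smaller power. In the plane, by contrast, $p=o(\sigma^2)$ already rules out a repelling orbit.

The examples are degenerate by design, and we make no claim about generic systems. Theorem~\ref{main} concerns the
parameter $p$ only, and the dimension in its proof grows exponentially in $1/(2-\alpha)$. We do not know whether a fixed dimension
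would suffice, or whether $2/3$ is the best exponent for polynomial fields in $\R^3$. We also do not know whether
Theorem~\ref{sharp} holds for $C^\infty$ fields. Our proof depends on the failure of Sard's theorem at finite smoothness,
and this last question appears to be related to Mather's problem on the quotient Aubry set \cite{Mat,FFR}.

\end{document}
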